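# Who Gains from Cost Sharing? A Differential Game Analysis of Low-Carbon Supply Chains with General Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** A manufacturer's subsidy for low-carbon promotion is often reported to benefit every member of a supply chain, but the evidence comes from special demand functions. This study asks which gains survive for all demand functions. We consider a manufacturer under carbon trading and $n\ge2$ equally efficient retailers, with quadratic effort costs, a bounded noisy reputation, and continuous nondecreasing demand. We compare every feedback equilibrium of the decentralized model with every feedback equilibrium of the Stackelberg model with subsidies.

Call a firm's margin times its effort efficiency its *index*, and suppose that each retailer's margin is below an explicit fraction of the manufacturer's. Then the manufacturer is guaranteed not to lose, whatever the demand, decay, noise and discounting, if and only if its index is the largest. A retailer has this guarantee if its index is the largest when the manufacturer's is evaluated at its highest carbon-adjusted margin. The converse holds when the retailers are identical or the largest index is unique. In the latter case, some saturating demand curve makes all $n$ other firms strictly worse off at high initial reputations. We also give a demand-free condition under which total profit cannot fall.

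## 1 Introduction

The low-carbon reputation of a vehicle brand is built jointly. The manufacturer develops cleaner technology, the retailers promote it, and all of them sell more as a result. Each firm would therefore prefer the others to pay. A common remedy is for the manufacturer to reimburse part of the retailers' promotion costs. Its value is judged by comparing a decentralized game with a Stackelberg game in which the manufacturer sets subsidy rates.

Carbon trading adds a further link, since abatement earns credits on every vehicle sold. Cheng et al. [1] studied a manufacturer and $n$ retailers in this setting, with deterministic dynamics and demand linear in reputation. From explicit solutions and numerical experiments they concluded that the subsidy benefits both sides.

This conclusion has a long history in cooperative advertising, surveyed in [2]. Jørgensen et al. [3] obtained it in a goodwill model. Jørgensen et al. [4] found that it persists under decreasing returns to goodwill, in a model where the manufacturer builds the goodwill. Karray et al. [5] showed that retailers in competing channels often do not benefit, and Liu [6] studied when static matching schemes for public goods are Pareto improving. Bensoussan et al. [7] proved a general verification theorem for feedback Stackelberg–Nash equilibria and applied it to a solvable advertising game. Başar and Zhu [8] bounded the price of anarchy in scalar linear-quadratic games. To our knowledge, the existing dynamic profit comparisons all rest on particular functional forms.

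We keep the contract, the quadratic costs and the carbon market of [1]. We let reputation be a noisy index on a bounded interval, and we allow any continuous nondecreasing demand curve. There are three main results.

- Theorem 1 characterizes the firms that can never lose from the subsidy, when retailers' margins are small. For retailers, necessity excludes certain ties.
- Theorem 2 shows that truncating linear demand at a saturation level can make $n$ of the $n+1$ firms lose. It requires a large market, a weak abatement credit, no retailer margin above the manufacturer's, a unique largest index, and an initial reputation above saturation.
- Theorem 3 shows that total profit never falls if the manufacturer's share of the margin is large enough.

Closed forms are unavailable, and we do not assume that equilibria are unique. We instead apply the maximum principle to linear combinations of value functions, a device familiar from the work of Bensoussan and Frehse [9]. One step shows that the firm with the largest index has the lowest decentralized profit per unit of margin. This is a version of the "exploitation of the great by the small" [10], and Bowen et al. [11] proved a related ranking for two agents completing a project.

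Section 2 states the assumptions. Section 3 bounds the equilibrium profits of each model, and Section 4 compares the models. Section 5 concludes. The proofs are in the appendices.

## 2 Problem assumptions and notations

Firm $0$ is the manufacturer and firms $1,\dots,n$ are the retailers, with $n\ge 2$. All firms discount at rate $\rho>0$.

**Table 1.** Notations and description.

| Notation | Description |
|---|---|
| $G$, $\Phi(G)$, $\bar\Phi$ | Reputation, demand curve, upper bound on $\Phi$ |
| $E_m$, $E_{r_i}$, $x_i$ | Abatement effort, promotion effort, subsidy rate |
| $\mu_m,\mu_r,\lambda_m,\lambda_r$ | Positive influence and cost coefficients |
| $p$, $p_i$, $p_c$ | Wholesale, retail and carbon prices |
| $q_i$, $q=\sum_i q_i$ | Price factors of demand |
| $k_0=\mu_m^2/\lambda_m$, $k_i=k=\mu_r^2/\lambda_r$ | Effort efficiencies, with total $\kappa=k_0+nk$ |
| $r_0=(p-p_c)q$, $r_i=p_iq_i$ | Margins, with $R=\sum_{i\ge1}r_i$ |
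| $t=\max_{i\ge1}r_i/r_0$, $s=r_0/(r_0+R)$ | Largest relative retail margin, manufacturer's share |
| $\chi=p_c\omega q/\lambda_m$ | Strength of the abatement credit |
| $\bar r_0=r_0+\lambda_m\chi^2\bar\Phi$ | Highest carbon-adjusted margin |
| $\ell_i=k_ir_i$, $\bar\ell_0=k_0\bar r_0$ | Index of firm $i$, carbon-adjusted index |

### 2.1 Model assumptions

**Assumption 1.** Reputation lies in $[0,1]$, is reflected at both ends, and follows
$$dG=\Big(\mu_mE_m+\mu_r\sum_{i=1}^nE_{r_i}-\delta(G)\Big)dt+\sigma\,dB .$$
Here $B$ is a Brownian motion, $\sigma>0$, and the decay $\delta$ is any continuous function. Efforts are nonnegative.

**Assumption 2.** Retailer $i$ sells $Q_i=q_i\Phi(G)$ and earns $p_iQ_i$. The curve $\Phi$ is continuous, nondecreasing and nonconstant, with values in $[0,\bar\Phi]$. Prices do not enter the dynamics, and $\Phi(G)$ factors out of the pricing game. We therefore treat $p_i,q_i>0$ as constants fixed by the static price equilibrium, as computed in [1].

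**Assumption 3.** With total sales $Q=q\Phi(G)$ and carbon quota $F_0$, the manufacturer earns $pQ+p_c\big(F_0-(1-\omega E_m)Q\big)$, where $0\le p_c<p$ and $\omega\ge0$.

**Assumption 4.** Effort costs are $\lambda_mE_m^2/2$ and $\lambda_rE_{r_i}^2/2$. The manufacturer pays a fraction $x_i\in[0,1)$ of retailer $i$'s cost. The retailers' margins may differ.

**Assumption 5.** An *equilibrium* is a stationary feedback equilibrium whose value functions solve the Hamilton–Jacobi–Bellman (HJB) equations and belong to
$$\mathcal C=\{Y\in C^2[0,1]:Y'(0)=Y'(1)=0\}.$$
This is the usual solution concept [1, 7], with the boundary condition for reflection.

## 3 Model formulation

We first complete the square in the manufacturer's payoff. Put
$$u_0=\frac{\lambda_m(E_m-\chi\Phi)}{\mu_m},\qquad u_i=\frac{\lambda_rE_{r_i}}{\mu_r},\qquad e=\sum_{i=0}^nk_iu_i,$$
$$f=\mu_m\chi\Phi-\delta,\qquad \pi_0=p_cF_0+r_0\Phi+\tfrac12\lambda_m\chi^2\Phi^2,\qquad \pi_i=r_i\Phi .$$
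The drift of $G$ is then $f+e$. Since $d\pi_0/d\Phi\in[r_0,\bar r_0]$,
$$\pi_0-r_0\Phi\quad\text{and}\quad\bar r_0\Phi-\pi_0\quad\text{are nondecreasing in }G.\tag{1}$$

Write $\nu=\sigma^2/2$, $\mathcal LY=\rho Y-fY'-\nu Y''$ and $v_i=V_i'$. The HJB equations are
$$\mathcal LV_0=\max\Big[\pi_0+ev_0-\tfrac12k_0u_0^2-\tfrac12\sum_{i\ge1}x_iku_i^2\Big],$$
$$\mathcal LV_i=\max\Big[\pi_i+ev_i-\tfrac12(1-x_i)ku_i^2\Big].$$
In both models they reduce to
$$\mathcal LV_i=\pi_i+g_iv_i,\qquad v_i\ge0,\qquad i=0,\dots,n,\tag{2}$$
with model-specific functions $g_i$ of $(v_0,\dots,v_n)$.

Our benchmark is a single decision maker who earns a continuous nondecreasing revenue $\pi$ and can buy drift $e$ at cost $e^2/(2\gamma)$. Its value $U_\gamma[\pi]$ is the unique solution in $\mathcal C$ of
$$\mathcal LU=\pi+\tfrac\gamma2(U')^2,$$
and it is nondecreasing in $\gamma$ (Appendix A). With $\Pi=\sum_{i=0}^n\pi_i$, the integrated supply chain earns $U_\kappa[\Pi]$.

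### 3.1 Decentralized model

Here $x_i=0$ and all firms choose their efforts simultaneously.

**Proposition 1.** *Decentralized equilibria exist. They are exactly the solutions in $\mathcal C$ of (2) with*
$$u_i=v_i,\qquad g_i=e-\tfrac12k_iv_i.\tag{3}$$
*Each of them satisfies the following bounds on $[0,1]$.*

1. *If $\ell_0\ge\ell_i$ for all $i$, then $V_0^D\le r_0U_\gamma[\pi_0/r_0]$ with $\gamma=(1+c^2)(\ell_0+kR/c)$, for every $c>0$.*
2. *If retailer $j$ has $\ell_j\ge\max\{\bar\ell_0,\ell_1,\dots,\ell_n\}$, then $V_j^D\le r_jU_\gamma[\Phi]$ with $\gamma=2(\bar\ell_0+kR)$.*
3. *$\sum_{i=0}^nV_i^D\le U_{k_0+2k}[\Pi]$.*

The proof is in Appendices A and B.

### 3.2 Stackelberg leader-follower game model

At each instant the manufacturer announces its effort and the rates $x_i$, and the retailers respond.

**Proposition 2.** *Stackelberg equilibria exist. They are exactly the solutions in $\mathcal C$ of (2) with $u_0=v_0$ and, for $i\ge1$,*
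$$u_i=\max\{v_i,\;v_0+v_i/2\},\qquad g_i=e-\tfrac12ku_i,\qquad g_0=e-d,\tag{4}$$
*where*
$$d=\frac{k_0v_0}2+\frac{k}{2v_0}\sum_{i\ge1}\Big(v_0^2-\frac{v_i^2}{4}\Big)^+\qquad(d=0\text{ if }v_0=0).$$
*On $(0,1)$ the subsidy rates are $x_i=(2v_0-v_i)^+/(2v_0+v_i)$. Each equilibrium satisfies the following bounds on $[0,1]$.*

1. *$V_0^S\ge r_0U_{\kappa r_0}[\pi_0/r_0]$.*
2. *If $t\le1/5$, then $V_i^S\ge r_iU_{\kappa r_0}[\Phi]$ for every retailer $i$.*
3. *If $s\ge1/n$, then $\sum_{i=0}^nV_i^S\ge U_{s\kappa}[\Pi]$.*

The proof is in Appendices A and C.

## 4 Comparative and numerical analysis

### 4.1 Changes in the manufacturer's and retailers' profits

Fix $n$, the prices, the $q_i$, the cost and influence coefficients, $\omega$ and $\bar\Phi$. An *environment* is a choice of $(\Phi,\delta,\sigma,\rho)$ allowed by Section 2. Call firm $i$ **protected** if $V_i^S(G)\ge V_i^D(G)$ for every environment, every pair of equilibria and every $G\in[0,1]$.

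**Theorem 1.** *Suppose that the retailers' margins are small, in the sense that*
$$t\le\tfrac15\qquad\text{and}\qquad4t^2(nk+2k_0)\le nk.\tag{5}$$

*(a) The manufacturer is protected if and only if $\ell_0\ge\max\{\ell_1,\dots,\ell_n\}$.*

*(b) Retailer $j$ is protected if $\ell_j\ge\max\{\bar\ell_0,\ell_1,\dots,\ell_n\}$. This condition is also necessary, provided that the retailers have equal margins or exactly one firm attains $\max\{\ell_0,\dots,\ell_n\}$.*

The proof is in Appendix E. For identical retailers satisfying (5), all firms are protected exactly when $\ell_0=\ell_1=\bar\ell_0$. This is a knife-edge when $p_c\omega=0$, and it is impossible when $p_c\omega>0$.

**Remark 1.** Some bound on $t$ is needed. If $\chi=0$, all indices are equal and $1/2<t\le1$, then the manufacturer is not protected (Appendix D). Sufficiency in (a) uses only the second inequality of (5), whose threshold for $t$ tends to $1/2$ as $n\to\infty$.

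Necessity comes from linear demand with a saturation level $G^*\in(0,1)$:
$$\Phi(G)=\theta\min\{G,G^*\},\qquad 0\le\chi\le1/\theta.\tag{6}$$
Here $\bar\Phi=\theta G^*$. Let $P_i=\pi_i(1)/\rho-V_i$ be firm $i$'s shortfall from having saturated demand forever at no cost. We write $\asymp$ for equality up to positive constant factors.

**Proposition 3.** *Let $t\le1$. Fix $\delta,\sigma,\rho$ and $0<G^*<G_0\le1$, and assume (6). Let $T$ be the set of firms with the largest index, and let $\tau=|T|$. If $0\in T$ and $\tau>1$, assume $\chi=0$. As $N=\theta^{1/3}\to\infty$,*
$$P_i^D\asymp1\quad(i\in T),\qquad P_i^D\asymp N^{-1/(2\tau-1)}\quad(i\notin T),$$
$$P_0^S\asymp1,\qquad P_i^S\asymp N^{-1+k/\kappa}\quad(i\ge1),$$
*uniformly over $G\in[G_0,1]$, $\chi$ and all equilibria.*

The proof is in Appendix D. Comparing these orders gives the next theorem at once.

**Theorem 2.** *Let $t\le1$. Fix $\delta,\sigma,\rho$ and $0<G^*<G_0\le1$. For all large $\theta$, under (6), the following hold for every pair of equilibria and every $G\ge G_0$.*

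*(a) If $\ell_0<\max_i\ell_i$, then $V_0^S(G)<V_0^D(G)$.*

*(b) If exactly one firm has the largest index, then $V_i^S(G)<V_i^D(G)$ for each of the other $n$ firms.*

The mechanism is visible in the proof. Without subsidies, the firm with the largest index does almost all the work of keeping the reputation above saturation, and the others ride almost free. With subsidies, the manufacturer bears most of the cost and every retailer is drawn into bearing some of it.

### 4.2 Changes in supply chain profit

**Theorem 3.** *If $s\kappa\ge k_0+2k$, then in every environment and for every pair of equilibria,*
$$\sum_{i=0}^nV_i^D\le U_{k_0+2k}[\Pi]\le U_{s\kappa}[\Pi]\le\sum_{i=0}^nV_i^S .$$

Indeed, the hypothesis gives $s\ge2/n$, so part 3 of Propositions 1 and 2 applies. However many retailers it has, the decentralized chain does no better than a single firm with efficiency $k_0+2k$. With cost sharing, it does at least as well as one with efficiency $s(k_0+nk)$.

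### 4.3 A numerical illustration

The experiments in [1] use $\lambda_m=500$, $\lambda_r=100$, $\mu_m=2$, $\mu_r=0.5$, $p=15$, $p_c=1$ and $n=6$. Thus $k_0=0.008$, $k=0.0025$ and $\kappa=0.023$. For identical retailers with retail price $p_r$, we have $t=p_r/84$ and $s=14/(14+p_r)$.

Condition (5) holds for $p_r\le16.8$, and then $\ell_0\ge16\ell_i$. In this range the manufacturer is protected and no retailer is. Theorem 3 applies for $p_r\le140/13\approx10.8$.

## 5 Conclusion

We compared decentralized decisions with manufacturer-led cost sharing without specifying the demand curve. The findings are as follows.

- When retailers' margins are small, the guarantee against loss belongs to the largest index, adjusted for carbon trading. Outside certain ties, no other firm has it.
- Mutual benefit is not a general property of the contract. A concave, saturating demand curve can leave only one firm better off.
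- A large enough manufacturer's share guarantees that total profit does not fall. An initial lump-sum transfer can then compensate any losers.

The analysis has limitations. It requires positive noise and a bounded reputation, so it does not contradict the linear deterministic experiments of [1]. The losses in Theorem 2 are established only above saturation, and they are small relative to profits. We have not characterized protection outside (5), nor for smaller retailers in every case where several firms tie for the largest index. Unequal retailer efficiencies also remain open.

## References

1. Y. Cheng, Z. Yao, X. Wang. Differential game analysis for cooperation models in automotive supply chain under low-carbon emission reduction policies. arXiv:2306.07211, 2023.
2. S. Jørgensen, G. Zaccour. A survey of game-theoretic models of cooperative advertising. *European J. Oper. Res.* 237, 2014.
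3. S. Jørgensen, S. P. Sigué, G. Zaccour. Dynamic cooperative advertising in a channel. *J. Retailing* 76, 2000.
4. S. Jørgensen, S. Taboubi, G. Zaccour. Cooperative advertising in a marketing channel. *J. Optim. Theory Appl.* 110, 2001.
5. S. Karray, G. Martín-Herrán, G. Zaccour. Assessing the profitability of cooperative advertising programs in competing channels. *Int. J. Production Economics* 187, 2017.
6. W. Liu. Participation constraints of matching mechanisms. CAMA Working Paper 63/2014.
7. A. Bensoussan, S. Chen, A. Chutani, S. P. Sethi, C. C. Siu, S. C. P. Yam. Feedback Stackelberg–Nash equilibria in mixed leadership games with an application to cooperative advertising. *SIAM J. Control Optim.* 57, 2019.
8. T. Başar, Q. Zhu. Prices of anarchy, information, and cooperation in differential games. *Dyn. Games Appl.* 1, 2011.
9. A. Bensoussan, J. Frehse. Stochastic games for N players. *J. Optim. Theory Appl.* 105, 2000.
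10. M. Olson, R. Zeckhauser. An economic theory of alliances. *Rev. Econ. Stat.* 48, 1966.
11. T. R. Bowen, G. Georgiadis, N. S. Lambert. Collective choice in dynamic public good provision. *Amer. Econ. J.: Microeconomics* 11, 2019.

## Appendix A. Comparison, monotonicity and existence

A *critical point* of $Z\in\mathcal C$ is a point where $Z'=0$. Both endpoints are critical.

**Lemma 1.** *(a) If $Z\in\mathcal C$ and $\mathcal LZ\ge0$ at every critical point, then $Z\ge0$.*

*(b) Let $Y\in\mathcal C$ solve $\mathcal LY=\pi+gY'$, with $g$ bounded and $\pi$ nondecreasing. Then $Y'\ge0$. If $\pi$ is nonconstant, then $Y'>0$ on $(0,1)$.*

*Proof.* (a) At a minimum, $Z'=0$ and $Z''\ge0$, so $\rho Z\ge\nu Z''\ge0$.

(b) Suppose $Y'<0$ on a maximal interval $(a,b)$. Then $Y'(a)=Y'(b)=0$ and $Y''(a)\le0\le Y''(b)$. Hence
$$\rho Y(a)\le\pi(a)\le\pi(b)\le\rho Y(b),$$
which contradicts $Y'<0$ on $(a,b)$.

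Next suppose $Y'(a)=0$ at an interior point. Then $Y''(a)=0$, so $\rho Y(a)=\pi(a)$. For either sign, $y(x)=|Y(a\pm x)-Y(a)|$ satisfies $y(0)=y'(0)=0$, $y'\ge0$ and $\nu y''\le\rho y+Cy'$. Gronwall's inequality gives $y\equiv0$. So $Y$ is constant, and hence so is $\pi$. ∎

For continuous $g$ and $\pi$, Lemma 1(a) and the Fredholm alternative give a unique solution $Y=T_g\pi\in\mathcal C$ of $\mathcal LY=\pi+gY'$. It satisfies $\min\pi\le\rho Y\le\max\pi$. By linearity and Lemma 1(b),
$$\pi-\tilde\pi\text{ nondecreasing}\quad\Longrightarrow\quad(T_g\pi)'\ge(T_g\tilde\pi)'.\tag{7}$$

**Reduction to (2).** A retailer's best response is $u_i=v_i^+/(1-x_i)$, at a cost to itself of $kv_i^+u_i/2$. If $v_i>0$, the Stackelberg leader in effect chooses $u_i\ge v_i$ to maximize
$$k\big[v_0u_i-u_i(u_i-v_i)/2\big].$$
The solution is $u_i=\max\{v_i,v_0+v_i/2\}$. The subsidy paid is $k(v_0^2-v_i^2/4)/2$ if $0<v_i<2v_0$, and zero otherwise. The manufacturer's own choice satisfies $|u_0|\le|v_0|$, with $u_0=v_0$ if $v_0\ge0$.

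In any equilibrium of either model, the efforts are therefore bounded and firm $i$'s cost is $O(|v_i|)$. So $\mathcal LV_i=\pi_i+g_iv_i$ for some bounded $g_i$, and Lemma 1(b) gives $v_i>0$ on $(0,1)$. Substitution yields (3) and (4). Conversely, a solution of (2) has $v_i>0$ on $(0,1)$ and thus solves the HJB equations.

The $g_i$ are continuous and homogeneous of degree one on $\mathbb R_+^{n+1}$. In both models,
$$\tfrac12k_iv_i\le g_i\le e\le\kappa\sum_lv_l.\tag{8}$$
In the Stackelberg model, $e\ge\kappa v_0$ and $d\le\kappa v_0/2$, so $g_0\ge\kappa v_0/2$.

**Existence.** For a continuous $v=(v_0,\dots,v_n)\ge0$, put $w_i=(T_{g_i(v)}\pi_i)'$. Then $w_i\ge0$, $w_i(0)=0$ and
$$\nu w_i'\le\max\pi_i-\min\pi_i+\|f\|_\infty w_i .$$
So $w_i\le M$ for a constant $M$ independent of $v$. The map $v\mapsto w$ is thus a continuous self-map of $\{0\le v_i\le M\}\subset C([0,1];\mathbb R^{n+1})$. On this set the $w_i'$ are uniformly bounded, so the image is relatively compact. Schauder's theorem gives a fixed point, which yields a solution of (2).

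**The benchmark.** The same argument with one firm and $g=\gamma v/2$ constructs $U_\gamma[\pi]$. Applying Lemma 1(a) to a difference gives, for $Z\in\mathcal C$,
$$\mathcal LZ\le\pi+\tfrac\gamma2(Z')^2\quad\Longrightarrow\quad Z\le U_\gamma[\pi],\tag{9}$$
and likewise with both inequalities reversed. Uniqueness and monotonicity in $\gamma$ follow.

## Appendix B. Proof for the decentralized model

We prove parts 1 and 2 of Proposition 1 together. In part 1, set $j=0$ and $\hat r_0=r_0$. In part 2, set $\hat r_0=\bar r_0$ and $c=1$. Let $\hat r_i=r_i$ for $i\ge1$, and let $\pi=\pi_j/r_j$. By (1), every $\hat r_i\pi-\pi_i$ is nondecreasing.

Define $Y_i=T_{g_i}\pi$ and $b_i=k_i\hat r_iY_i'\ge0$. Then $Y_j=V_j/r_j$. By (7), $k_iv_i\le b_i$, with equality for $i=j$.

At a critical point of $Y_i-Y_j$, the hypothesis on the indices gives
$$k_iv_i\le b_i\le b_j=k_jv_j .$$
So $g_i\ge g_j$ there, and $\mathcal L(Y_i-Y_j)=(g_i-g_j)Y_j'\ge0$. Lemma 1(a) gives $Y_i\ge Y_j$ for all $i$.

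Take weights $w_0=k_0\hat r_0$ and $w_i=\ell_i/c$ for $i\ge1$, with sum $W$. Put
$$Z=\frac1W\sum_{i=0}^nw_iY_i\ge Y_j,\qquad b=WZ'=b_0+\frac1c\sum_{i\ge1}b_i .$$
We use $g_0=e-k_0v_0/2$, $g_i\le e$ and $b\ge b_0$ to obtain
$$\begin{aligned}W(\mathcal LZ-\pi)&\le(b-b_0/2)\,k_0v_0+b\sum_{i\ge1}kv_i\\&\le(b-b_0/2)\,b_0+cb(b-b_0)\le\tfrac12(1+c^2)b^2 .\end{aligned}$$
The last step maximizes over $b_0$. By (9), $Y_j\le Z\le U_{(1+c^2)W}[\pi]$, which proves parts 1 and 2.

For part 3, let $A=\sum_iv_i$. Then
$$\sum_ig_iv_i=\sum_ik_i\big(Av_i-v_i^2/2\big)\le\tfrac12k_0A^2+kA^2 ,$$
so (9) applies to $\sum_iV_i$. ∎

## Appendix C. Proof for the Stackelberg game model

Suppose that $r>0$ and that both $\pi$ and $\pi_0-r\pi$ are nondecreasing. By (7), $v_0\ge r(T_{g_0}\pi)'\ge0$. Since $g_0\ge\kappa v_0/2$, the reverse of (9) gives
$$T_{g_0}\pi\ge U_{\kappa r}[\pi].\tag{10}$$
Taking $\pi=\pi_0/r_0$ and $r=r_0$ proves part 1 of Proposition 2.

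From now on, let $X=T_{g_0}\Phi$ and $y=\sum_{i\ge1}v_i$. By (1), $0\le r_0X'\le v_0$ and $X\ge U_{\kappa r_0}[\Phi]$. By (4),
$$u_i=v_i+(v_0-v_i/2)^+,\qquad d\ge\frac k2\sum_{l\ge1}(v_0-v_l/2)^+.\tag{11}$$

**Step 1: if $s\ge1/n$, then $S=\sum_{i\ge1}V_i-RX\ge0$.** The hypothesis means $R\le(n-1)r_0$. At a critical point of $S$, we have $y=RX'\le(n-1)v_0$ and
$$\mathcal LS=\sum_{i\ge1}v_i\,(d-ku_i/2).$$
Each term is nonnegative, because (11) gives
$$\frac{2d}k\ge(n-1)v_0-\frac{y-v_i}2+(u_i-v_i)\ge u_i+(n-1)v_0-y\ge u_i .$$
Lemma 1(a) gives $S\ge0$.

It follows that $\sum_{i\ge0}V_i\ge V_0+RX=T_{g_0}\Pi$. The function $\pi_0-s\Pi=(1-s)(\pi_0-r_0\Phi)$ is nondecreasing, so (10) proves part 3.

**Step 2: if $t\le1/5$, a retailer $j$ with the largest margin has $V_j\ge r_jX$.** Step 1 applies, since $R\le nr_0/5\le(n-1)r_0$. Put $\zeta=r_j-R/(2n)\in(0,r_0/5]$ and
$$F=V_j-r_jX-\frac S{2n}=V_j-\frac1{2n}\sum_{i\ge1}V_i-\zeta X .$$
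It suffices to show that $F\ge0$.

At a critical point of $F$, we have $v_j=\bar y/2+z$, where $\bar y=y/n$ and $z=\zeta X'\in[0,v_0/5]$. Let $\psi(v)=\frac v2\max\{v,v_0+v/2\}$, which is convex for $v\ge0$. In $\mathcal LF$, the terms containing $\Phi$ and $e$ cancel. By convexity, (11) and $n\ge2$,
$$\frac{\mathcal LF}k=-\psi(v_j)+\frac1{2n}\sum_{i\ge1}\psi(v_i)+\frac{zd}k\ \ge\ \Delta,$$
where
$$\Delta=\tfrac12\psi(\bar y)+z(v_0-\bar y/2)^+-\psi(\bar y/2+z).$$
At the endpoints, $\Delta=0$. Elsewhere we may normalize $v_0=1$ by homogeneity.

- If $\bar y\le2$, both arguments of $\psi$ lie in $[0,2]$, where $\psi(v)=v/2+v^2/4$. Hence
$$\Delta=\frac{(\bar y-6z)^2}{16}+\frac{z(1-5z)}2\ge0 .$$
- If $\bar y\ge2$, then $v_j\le0.6\bar y$ and $1+v_j/2\le0.8\bar y$. Hence $\psi(v_j)\le0.24\bar y^2\le\bar y^2/4=\psi(\bar y)/2$, so $\Delta\ge0$.

Lemma 1(a) gives $F\ge0$.

**Step 3: the other retailers.** At a critical point of $V_i/r_i-V_j/r_j$, we have $v_i\le v_j$. So $u_i\le u_j$ and $g_i\ge g_j$ there. Lemma 1(a) gives
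$$V_i/r_i\ge V_j/r_j\ge X\ge U_{\kappa r_0}[\Phi],$$
which is part 2. ∎

## Appendix D. Proof for saturating demand

We prove Proposition 3 for both models at once. In the Stackelberg model, redefine $T=\{0\}$. Fix $j\in T$, and put $\beta_i=v_i/r_i$ and $m=\sum_{i\notin T}v_i$. Throughout, $N$ is large. The positive constants $c,C$ and all implied constants are independent of $N$, $\chi$ and the equilibrium. By (6), $|f|\le C$.

**Step 1: the form of the $g_i$.** We claim that there is $\varepsilon>0$ with the following property. At any point where $\beta_l\le(1+2\varepsilon)\beta_j$ for all $l\notin T$, we have, for $i\notin T$,
$$g_j\asymp v_j,\qquad g_i-g_j\ge cv_j,\qquad g_j=\alpha v_j+O(m),\qquad g_i=\alpha'v_j+O(m).\tag{12}$$
Here $(\alpha,\alpha')=\big((\tau-\frac12)k_j,\ \tau k_j\big)$ in the decentralized model, and $(\alpha,\alpha')=(\kappa/2,\ \kappa-k/2)$ in the Stackelberg model.

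In the decentralized model, let $i\in T$. Then $\pi_i/r_i-\pi_j/r_j$ is constant, and $g_i=g_j$ at the critical points of $V_i/r_i-V_j/r_j$. Lemma 1(a), used in both directions, shows that this difference is constant. So $k_iv_i=k_jv_j$ for all $i\in T$. For $i\notin T$, we have $g_i-g_j=(\ell_j\beta_j-\ell_i\beta_i)/2$ with $\ell_i<\ell_j$. Now (12) follows from (3).

In the Stackelberg model, $t\le1$ gives $v_i\le(1+2\varepsilon)v_0\le2v_0$. Hence
$$e=\kappa v_0+\frac{km}2,\qquad d=\frac{\kappa v_0}2-\frac{k}{8v_0}\sum_{i\ge1}v_i^2,$$
$$g_i-g_0=d-\frac{ku_i}2\ge\frac{v_0}2\Big(k_0+\frac{3nk}4-\frac{3k}2-C\varepsilon\Big).$$
Since $n\ge2$ and $k_0>0$, (12) holds for small $\varepsilon$.

**Step 2: a priori bounds.** Let $h=\theta(G^*-G)^+$ and $h_i=\pi_i(1)-\pi_i$. Then $r_ih\le h_i\le r_ih+C$, and $h_i=0$ on $[G^*,1]$. Equation (2) becomes
$$\nu v_i'=h_i-\rho P_i-(f+g_i)v_i.\tag{13}$$
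Each $P_i$ is nonnegative and strictly decreasing. By (8), the sum $A=\sum_iv_i$ satisfies
$$A'\le C(h+1)-cA^2 .$$
Since $A(0)=0$, we get $A\le CN^{3/2}$. Comparison with a supersolution of the form $M+1/(c(G-a))$ also gives
$$A(G)\le C\Big(\sqrt{h(a)+1}+\frac1{G-a}\Big)\qquad(a<G).$$
Taking $a=G^*-2/N$ and $a=G^*$, we obtain
$$A\le CN\ \text{ on }[G^*-1/N,\,G^*],\qquad A\le\frac C{G-G^*}\ \text{ on }(G^*,1].\tag{14}$$

On $[G^*,1)$, the ratio $\eta=v_i/P_i\ge0$ satisfies $\nu\eta'=\nu\eta^2-(f+g_i)\eta-\rho$. Since $g_i\ge0$, there is a constant $\eta_0>0$ such that $\nu\eta'\le-\rho/2$ whenever $\eta\le\eta_0$. As $\eta$ cannot become negative before $G=1$,
$$\eta(G)\ge\min\{\eta_0,\ \rho(1-G)/(2\nu)\}.$$
Therefore, on $J=[G^*,(1+G^*)/2]$,
$$P_i\le Cv_i\qquad\text{and}\qquad\nu(\log v_i)'=-g_i+O(1).\tag{15}$$
In particular, $P_i\le P_i(G^*)+\max A\le CN^{3/2}$ on $[0,1]$.

**Step 3: values at the saturation level.** On $[G^*-1/N,G^*]$, equations (13) and (14) give
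$$\nu v_i'\ge r_ih-CN^{3/2}-CNv_i .$$
The integral of $h$ over the first half of this interval is $3N/8$, and the integrating factor lies between two positive constants. Together with (14), this gives
$$v_i\asymp N\quad\text{on }[G^*-1/(2N),\,G^*],\quad\text{for all }i.\tag{16}$$

For $i\notin T$, let $w_i=(1+\varepsilon)\beta_j-\beta_i$. By (13),
$$\nu w_i'=\varepsilon h+O(N^{3/2})-(f+g_j)w_i+(g_i-g_j)\beta_i .$$
Thus $w_i(0)=0$ and $w_i'(0)>0$. Suppose that there is a first point of $(0,G^*]$ at which some $w_i$ vanishes. There $w_i'\le0$, while (12) gives
$$\nu w_i'\ge\varepsilon h+cv_j^2-CN^{3/2}.$$
The right side is positive, since either $h\ge N^2/2$ or (16) applies. This contradiction shows that $\beta_i(G^*)\le(1+\varepsilon)\beta_j(G^*)$ for all $i\notin T$.

**Step 4: decay above saturation.** Use the variable $x=G-G^*$. Let $x_1>0$ be a small constant such that $G_1=G^*+x_1$ lies in $J$ and $G_1\le G_0$. Consider the maximal interval $[0,\bar x]\subset[0,x_1]$ on which $\beta_i\le(1+2\varepsilon)\beta_j$ for all $i\notin T$. On it, (12) and (15) give
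$$\nu(1/v_j)'=\frac{g_j+O(1)}{v_j}\le C(1+1/v_j).$$
By (16), $1/v_j\le C(x+1/N)$, with $C$ independent of $x_1$.

Fix $x_1$ so small that, for large $N$, the terms of order $v_j$ dominate the $O(1)$ terms in (15). Then
$$(1/v_j)'\ge c,\qquad(v_i/v_j)'\le-cv_i\quad(i\notin T).$$
The ratios $v_i/v_j$ decrease, so $\bar x=x_1$. Integration gives
$$v_j(x)\asymp\frac1{x+1/N},\qquad\int_0^{x_1}m\le C .$$
Integrating (15) for firm $j$ and using (12), we get
$$\alpha\int_x^{x_1}v_j=\nu\log\frac1{x+1/N}+O(1).\tag{17}$$
Doing the same for $i\notin T$, and using (17) at $x=0$, we get
$$\log\frac{v_i(G^*)}{v_i(G_1)}=\frac{\alpha'}\alpha\log N+O(1).$$
Hence $v_j(G_1)\asymp1$, and $v_i(G_1)\asymp N^{1-\alpha'/\alpha}$ for $i\notin T$.

**Step 5: the shortfalls.** On $[G_1,1]$, we have $\nu P_i''+(f+g_i)P_i'=\rho P_i$ and $P_i'(1)=0$. The coefficients are bounded by (8) and (14), so Gronwall's inequality gives $v_i(G_1)\le CP_i(1)$. With (15), for $G\ge G_1$,
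$$cv_i(G_1)\le P_i(1)\le P_i(G)\le P_i(G_1)\le Cv_i(G_1).$$
The exponent $1-\alpha'/\alpha$ equals $-1/(2\tau-1)$ in the decentralized model and $-1+k/\kappa$ in the Stackelberg model. This proves Proposition 3. ∎

**Proof of Remark 1.** Take $j=0$ in both models. By (17), for $1/N\le x\le x_1$,
$$P_0^S(G^*+x)=\frac{\sigma^2}\kappa\log\frac1x+O(1),\qquad P_0^D(G^*+x)=\frac{\sigma^2}{(2n+1)k_0}\log\frac1x+O(1).$$
Equal indices and $t>1/2$ give $k<2k_0$, so $\kappa<(2n+1)k_0$. For a small fixed $x$ and large $N$, we therefore have $P_0^S>P_0^D$. The rescaling in Appendix E brings the demand below any prescribed $\bar\Phi$. ∎

## Appendix E. Proof of Theorem 1

**Sufficiency.** For (a), take $c=2t$ in part 1 of Proposition 1. Since $R\le ntr_0$, condition (5) gives
$$\gamma\le(1+4t^2)(k_0+nk/2)\,r_0\le\kappa r_0 .$$
Part 1 of Proposition 2 then gives $V_0^D\le V_0^S$.

For (b), we have $\bar\ell_0\le\ell_j\le kr_0/5$. Hence
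$$2(\bar\ell_0+kR)\le\tfrac25(n+1)kr_0\le\kappa r_0 .$$
Part 2 of Propositions 1 and 2 gives $V_j^D\le V_j^S$.

**Necessity.** We transfer Theorem 2 to the given values of $\chi$ and $\bar\Phi$. Let $\tilde\Phi=\theta\min\{G,1/2\}$, $\Phi_0\in[0,\bar\Phi)$ and $\epsilon>0$. Consider the environment
$$\Phi=\Phi_0+\epsilon^2\tilde\Phi,\qquad\delta(G)=\mu_m\chi\Phi_0+\epsilon G,\qquad\sigma^2=\rho=\epsilon .$$
Substitute $V_i=\text{const}_i+\epsilon\tilde V_i$ in (2) and divide by $\epsilon^2$. Since the $g_i$ are homogeneous, we obtain system (2) for demand $\tilde\Phi$, decay $G$ and $\sigma=\rho=1$. In that system, $\chi$ is replaced by $\epsilon\chi$ and $r_0$ is replaced by
$$\tilde r_0=r_0+\lambda_m\chi^2\Phi_0\ge r_0 .$$
Choose $\theta$ large, and then $\epsilon$ so small that $\epsilon\chi\le1/\theta$ and $\Phi\le\bar\Phi$. Theorem 2 now applies at $G=1$, with $k_0\tilde r_0$ as the manufacturer's index.

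For (a), take $\Phi_0=0$ and use Theorem 2(a).

For (b), suppose that $\ell_j<\max\{\bar\ell_0,\ell_1,\dots,\ell_n\}$. There are two cases.

- If $\bar\ell_0>\max_{i\ge1}\ell_i$, choose $\Phi_0$ so close to $\bar\Phi$ that $k_0\tilde r_0>\max_{i\ge1}\ell_i$. The manufacturer alone has the largest index.
- Otherwise $\ell_j<\max_{i\ge1}\ell_i$, so the retailers' margins are unequal. By hypothesis, exactly one firm has the largest index, and it is not $j$. Take $\Phi_0=0$.

In either case, Theorem 2(b) shows that retailer $j$ strictly loses. ∎
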